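# Regenerative Energy on Railway Networks: Lines with s ≥ 6 Stops Have Approximation Threshold s unless NP ⊆ BPP

Claude

*Autonomous unpublished manuscript*

**Abstract.** A braking train can feed an accelerating train only if the timetable makes the two phases overlap. Roth, Jäger, Lindner, and Schöbel modeled the maximization of this overlap as PESP-Energy and analyzed it for one station. We study its approximability on entire networks, in their model without headway constraints. For fixed $s$ and $\varepsilon>0$, we give a polynomial-time algorithm with ratio $\max\{6,s+\varepsilon\}$ for networks whose lines have at most $s$ stops. For every $s\ge2$, the ratio $s-\varepsilon$ is impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The bounds match for all $s\ge6$. They match for all $s\ge2$ if acceleration times, braking times, and dwell bounds are uniform and any two trains at a station may be paired. The lower bound holds even on a corridor of $s$ stations, with line-dependent running times and a period encoded in binary. In the worst case, it is then essentially optimal to synchronize one station and ignore the others.

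## 1 Introduction

An electric train returns energy to the catenary when it brakes. In many direct current systems, this energy is useful only if a nearby train is accelerating at that moment. Roth, Jäger, Lindner, and Schöbel [RJLS26] added this effect to the Periodic Event Scheduling Problem (PESP). Their problem PESP-Energy asks for a periodic timetable and a matching of accelerating to braking trains with maximum total overlap. They developed the theory for one station and named network-scale instances as the next step.

At one station, the picture is encouraging. Take $n$ lines with equal acceleration times and equal braking times, and let each train arrive while the previous one leaves. This chain yields $n-1$ full overlaps out of at most $n$.

Now let the lines pass through $s$ stations, with running times that differ from line to line. Up to $sn$ overlaps are conceivable, but the chain at the first station has already used up the freedom to shift the lines against each other. Further overlaps require the running times to fit together around cycles. The question for network planning is whether such timetables can be found when they exist.

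**Our contribution.** Let $s$ be the maximum number of stops of a line.

1. For fixed $s$ and $\varepsilon$, we give a polynomial-time $\max\{6,s+\varepsilon\}$-approximation for PESP-Energy. The network, the driving and waiting bounds, the acceleration and braking times, and the possible energy activities are arbitrary. As in the basic model of [RJLS26], there are no headway constraints.
2. For every $s\ge2$, we show that it is NP-hard under randomized reductions to distinguish instances that admit almost $sn$ full overlaps from instances that admit barely more than $n$. The period can be a sufficiently large constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the approximation threshold is therefore exactly $s$ for every $s\ge6$.
3. We prove the same gap for the corridor described above, with a period encoded in binary. With uniform data and unrestricted pairing, one station is solvable in polynomial time, whereas two stations already have threshold $2$ under the same assumption.

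**Structure of the paper.** Section 2 discusses related work, Section 3 introduces the model, and Section 4 states the results. The algorithm is developed in Section 5. Section 6 proves the lower bound for networks with small stations, and Section 7 transfers it to corridors. Section 8 lists open questions.

## 2 Literature

PESP goes back to Serafini and Ukovich [SU89]. Ramos, Peña, Fernández, and Cucala [RPFC08] optimized timetables for brake-traction overlap, and Wang, Bešinović, Goverde, and Corman [WBGC22] studied adjustments of periodic timetables. We refer to [SGK17] for a survey.

The model with a selectable matching is due to [JRS24, RJLS26]. For one station, the latter paper proves NP-hardness when the possible energy activities are restricted. When all pairs are possible, it gives an additive performance guarantee and several polynomial cases. We know of no earlier approximation guarantee or inapproximability bound in terms of line length.

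The closest lower bounds concern binary constraint satisfaction problems of maximum degree $d$. Lee and Manurangsi [LM24] proved hardness within $d/2-o(d)$ under the Unique Games Conjecture, and Minzer and Zheng [MZ24] removed that assumption. We borrow from this line of work, which starts with Trevisan [Tre01], the idea of sparsifying a hard instance at random. Their results use general constraints, while a timetable can only express time differences. We therefore start from difference equations, using the 2-to-2 theorem [DKKMS18, KMS23] and a reduction of Khot, Kindler, Mossel, and O'Donnell [KKMO07]. This guarantees only a constant fraction of satisfiable equations. The selectable matching lets us turn that fraction into almost full overlap.

On the algorithmic side, we use a rounding theorem of Linhares, Olver, Swamy, and Zenklusen [LOSZ20]. They follow it by one matroid intersection to approximate three-matroid intersection. We apply it to a union of forests and halve twice, similarly to Alon's halving argument for strong colorings [Alo92].

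## 3 Problem Description

### 3.1 Preliminaries

There are $n$ lines, operated with period $T$. Each visits a sequence of at most $s$ distinct stations, and each visit is called a *stop*. Every stop consists of an arrival and a departure event, joined by a waiting activity. Consecutive stops of a line are joined by a driving activity. These activities have integer bounds $0\le l_a<T$ and $l_a\le u_a<l_a+T$.

Let $E$ be the set of events. A timetable $\pi\colon E\to\mathbb Z_T$ is *feasible* if, for every waiting or driving activity $a=ij$, the difference $\pi_j-\pi_i$ is congruent to a number in $[l_a,u_a]$. Passenger transfers affect neither feasibility nor overlap, so we omit them.

Each departure $j$ has an acceleration time $t^{\mathrm{ac}}_j$, and each arrival $i$ has a braking time $t^{\mathrm{br}}_i$. Both are positive integers. We are given a set $A_{\mathrm{energy}}$ of possible energy activities, or *arcs*. An arc $a=ji$ leads from a departure to an arrival at the same station and satisfies $t_j^{\mathrm{ac}}+t_i^{\mathrm{br}}<T$. Its tension is $x_a=(\pi_i-\pi_j)\bmod T$, and its weight is $\rho_a=\min\{t_j^{\mathrm{ac}},t_i^{\mathrm{br}}\}$. By [RJLS26, Lemma 3.2], its overlap is
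$$o_a=\max\bigl\{0,\ \min\{x_a,\ \rho_a,\ t_j^{\mathrm{ac}}+t_i^{\mathrm{br}}-x_a\}\bigr\}.$$
In particular, $x_a=\rho_a$ gives the *full overlap* $\rho_a$.

**Definition 3.1 (PESP-Energy).** Find a feasible timetable and a matching $M\subseteq A_{\mathrm{energy}}$ that maximize $o(M)=\sum_{a\in M}o_a$.

We denote the optimum by $\mathrm{opt}$. An $\alpha$-approximation returns a solution with overlap at least $\mathrm{opt}/\alpha$.

An instance is *uniform* if $A_{\mathrm{energy}}$ contains all departure-arrival pairs at every station and all stops have the same values $t^{\mathrm{ac}}$, $t^{\mathrm{br}}$, $l_{\mathrm{wait}}$, and $u_{\mathrm{wait}}$. We then write $\tau=\min\{t^{\mathrm{ac}},t^{\mathrm{br}}\}$, so that $\mathrm{opt}\le sn\tau$. A *corridor* is a network of $s$ stations that all lines visit in the same order.

### 3.2 Timetables from Forests

Let $G$ be the undirected multigraph on the lines in which every arc joins the lines of its two events. We write $A(i)$ for the arcs at event $i$, and $A[Q]$ for the arcs with both ends in a set $Q$ of lines. The term *matching* always refers to events, and the term *forest* to $G$ or a contraction of $G$, until Section 6.

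**Lemma 3.2.** *Let $Q_1,\dots,Q_m$ be disjoint sets of lines, each with a solution of its subinstance, and let $M_1,\dots,M_m$ be the matchings of these solutions. Let $F$ be a forest in the graph obtained from $G$ by contracting every $Q_i$. If $F\cup M_1\cup\dots\cup M_m$ is a matching, then a solution with overlap $\rho(F)+\sum_i o(M_i)$ can be computed in polynomial time.*

*Proof.* Give the remaining lines any feasible timetable. Shifting all events of one vertex of the contracted graph by a constant preserves feasibility and the overlaps inside that vertex. Root each tree of $F$. Proceeding away from the root, shift each vertex so that the arc $a$ to its parent has tension $\rho_a$. ∎

## 4 Complexity Overview

**Theorem 4.1.** *For all $s$ and $\varepsilon>0$, PESP-Energy has a deterministic $\max\{6,s+\varepsilon\}$-approximation. Its running time is a function of $s$ and $\varepsilon$ times a fixed polynomial in the input size.*

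**Proposition 4.2.** *On uniform instances, the ratio $s+\varepsilon$ can be achieved within such a running time for every $s\ge1$.*

**Theorem 4.3.** *Fix $s\ge2$, $\varepsilon\in(0,1)$, values $t^{\mathrm{ac}},t^{\mathrm{br}},l_{\mathrm{wait}},u_{\mathrm{wait}}$, and an integer $\omega\ge0$. Consider uniform instances with these data in which every line has $s$ stops and every driving activity has $u_a-l_a=\omega$. It is NP-hard under randomized reductions to distinguish*
$$\mathrm{opt}\ge(1-\varepsilon)\,sn\tau\qquad\text{from}\qquad \mathrm{opt}\le(1+\varepsilon)\,n\tau .$$
*This holds in each of the following settings:*

*(a) The period and the number of lines per station are constants that depend only on the fixed data.*

*(b) The network is a corridor, and the period is encoded in binary.*

Letting $\varepsilon$ tend to zero in Theorem 4.3 excludes every ratio below $s$. Table 1 collects the consequences.

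| Instances | Stops | Achievable | Impossible unless $\mathrm{NP}\subseteq\mathrm{BPP}$ |
|---|---|---|---|
| uniform, one station | $s=1$ | exact [RJLS26, Section 7.2] | – |
| uniform corridors | $s\ge2$ | $s+\varepsilon$ | $s-\varepsilon$ |
| uniform networks | $s\ge2$ | $s+\varepsilon$ | $s-\varepsilon$ |
| arbitrary | $2\le s\le5$ | $6$ | $s-\varepsilon$ |
| arbitrary | $s\ge6$ | $s+\varepsilon$ | $s-\varepsilon$ |

*Table 1: Approximation ratios for PESP-Energy.*

*Remark.* For $t^{\mathrm{ac}}=t^{\mathrm{br}}=1$, the best matching collects, at each station and in each time unit, the smaller of the numbers of accelerating and braking trains. Hence the lower bounds also apply when energy is pooled among all trains at a station.

## 5 An Approximation Algorithm for PESP-Energy

### 5.1 Special Case: Uniform Instances

Put $k=\lceil s/\varepsilon\rceil$. For a subinstance with at most $k$ lines, the mixed-integer program of [RJLS26, Section 3.4] has a bounded number of variables. Lenstra's algorithm [Len83] solves it within the time allowed by Theorem 4.1. This remains true if a cost is charged for each selected arc.

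*Proof of Proposition 4.2.* Treat the components of the line-station incidence graph separately, and solve those with at most $k$ lines exactly.

In a component with $n'>k$ lines, choose a spanning tree. At each station, order its neighbors in the tree, and select the arc from the departure of each to the arrival of the next. These arcs form a matching and a tree on the $n'$ lines. Lemma 3.2 gives overlap $(n'-1)\tau$, while the optimum is at most $sn'\tau\le(s+\varepsilon)(n'-1)\tau$. ∎

General instances pose two difficulties. Heavy forests need not be matchings, and small sets of lines may gain more from cycles than from any forest. We address them in this order.

### 5.2 Rounding Fractional Forests

Let $\mathcal P(G)$ be the convex hull of the incidence vectors of forests. We use three known results.

- The unions of $t$ forests form a matroid with polytope $t\mathcal P(G)\cap[0,1]^{A_{\mathrm{energy}}}$. This follows from the matroid union theorem [Sch03, Chapter 42].
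- The intersection of two matroid polytopes is integral, and one can optimize over it in polynomial time [Sch03, Chapter 41].
- Let $y$ lie in the polytopes of three matroids. In polynomial time, one can find a set $I$ that is independent in the first matroid, has $\rho(I)\ge\rho^\top y$, and is such that half its incidence vector lies in the other two polytopes [LOSZ20, Theorem 2 and Corollary 3].

**Lemma 5.1.** *Let $G'$ be a contraction of $G$, and let $z\in\mathcal P(G')$ satisfy $z(A(i))\le1/4$ for every event $i$. In polynomial time, one can find a matching $F$ that is a forest of $G'$ and has $\rho(F)\ge\rho^\top z$.*

*Proof.* Consider the matroid of unions of four forests, the partition matroid that allows one arc per departure, and the partition matroid that allows one arc per arrival. The vector $4z$ lies in all three polytopes. We obtain a union $I_1$ of four forests with $\rho(I_1)\ge4\rho^\top z$ and at most two arcs per event.

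Half the incidence vector of $I_1$ lies in the polytopes for unions of two forests and for departures. Matroid intersection yields a union $I_2\subseteq I_1$ of two forests with $\rho(I_2)\ge2\rho^\top z$ and at most one arc per departure.

Half the incidence vector of $I_2$ lies in $\mathcal P(G')$ and in the polytope for arrivals. A second matroid intersection yields $F\subseteq I_2$. ∎

### 5.3 Event Prices and an Upper Bound

Compute an optimal solution $z$ of
$$\max\{\rho^\top z\mid z\in\mathcal P(G),\ z(A(i))\le\tfrac14\text{ for all }i\in E\},$$
together with optimal dual multipliers $f_i\ge0$ of the event constraints. This takes polynomial time, since $\mathcal P(G)$ can be separated in polynomial time. For $a=ji$, put $f_a=f_j+f_i$ and $c_a=\rho_a-f_a$. By complementary slackness, $z$ maximizes $c^\top z$ over $\mathcal P(G)$, and
$$\sum_a f_az_a=\tfrac14 f(E).\tag{1}$$

For $\theta\ge0$, let $G_\theta$ be the spanning subgraph of $G$ formed by the arcs with $c_a>\theta$. Let $\mathcal C_\theta$ be the family of vertex sets of its components. The point $z$ is a convex combination of forests of maximum $c$-weight. Each of these forests avoids arcs with $c_a<0$ and contains a spanning tree of every component of every $G_\theta$. Hence
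$$c^\top z=\int_0^\infty\sum_{K\in\mathcal C_\theta}(|K|-1)\,d\theta.\tag{2}$$

Let $\mathcal K$ be the laminar family of all sets of at most $k$ lines that belong to some $\mathcal C_\theta$. For $Q\in\mathcal K$, let $\theta_Q$ be the maximum of $0$ and the values $c_a$ of the arcs with exactly one end in $Q$. Then $Q\in\mathcal C_{\theta_Q}$. For $\theta\ge\theta_Q$, the set $Q$ is a union of components of $G_\theta$, and for $\theta<\theta_Q$ it is properly contained in one. Consequently,
$$c_Q:=\sum_{a\in A[Q]}c_az_a=(|Q|-1)\theta_Q+\int_{\theta_Q}^\infty\sum_{K\in\mathcal C_\theta,\,K\subseteq Q}(|K|-1)\,d\theta.\tag{3}$$

For every $Q\in\mathcal K$, compute a solution of the subinstance on $Q$ whose matching $M_Q$ attains
$$\operatorname{gain}(Q):=\max\sum_{a\in M_Q}\bigl(o_a-f_a-\tfrac12\theta_Q\bigr)-c_Q .$$
By dynamic programming over the laminar family, choose a subfamily $\mathcal D\subseteq\mathcal K$ of disjoint sets with maximum total gain. The empty family is allowed, so $\operatorname{gain}(\mathcal D)\ge0$. Let $\alpha=\max\{6,s+\varepsilon\}$.

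**Lemma 5.2.** $\mathrm{opt}\le f(E)+\operatorname{gain}(\mathcal D)+\alpha\,c^\top z$.

*Proof.* Fix an optimal solution with matching $O$, and put $O_\theta=\{a\in O\mid o_a-f_a>\theta\}$. Since $o_a\le\rho_a$, all arcs of $O_\theta$ belong to $G_\theta$. Since $O$ is a matching,
$$\mathrm{opt}\le f(E)+\int_0^\infty\sum_{K\in\mathcal C_\theta}|O_\theta\cap A[K]|\,d\theta.\tag{4}$$

Call $Q\in\mathcal K$ *dense* if $M=O_{\theta_Q}\cap A[Q]$ has at least $2(|Q|-1)$ arcs. For a dense set, the definition of the gain and (3) give
$$\begin{aligned}\int_{\theta_Q}^\infty|O_\theta\cap A[Q]|\,d\theta&=\sum_{a\in M}(o_a-f_a-\theta_Q)\le \operatorname{gain}(Q)+c_Q-\tfrac12|M|\theta_Q\\&\le\operatorname{gain}(Q)+\int_{\theta_Q}^\infty\sum_{K\in\mathcal C_\theta,\,K\subseteq Q}(|K|-1)\,d\theta .\end{aligned}$$
The inclusion-maximal dense sets are disjoint, so their gains sum to at most $\operatorname{gain}(\mathcal D)$. This bounds all terms of (4) in which $K$ is contained in a dense set.

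Consider any other term. If $|K|\le k$, then $K\in\mathcal K$ is not dense and $\theta\ge\theta_K$, so $|O_\theta\cap A[K]|\le2(|K|-1)$. If $|K|>k$, then counting departures gives $|O_\theta\cap A[K]|\le s|K|\le(s+\varepsilon)(|K|-1)$. The claim follows from (2). ∎

### 5.4 Constructing the Timetable

**Lemma 5.3.** *One can compute a solution with overlap at least $c^\top z+\frac16\bigl(f(E)+\operatorname{gain}(\mathcal D)\bigr)$.*

*Proof.* Activate each $Q\in\mathcal D$ independently with probability $1/6$. Obtain $z'$ from $z$ as follows: for every active $Q$, set to zero the arcs in $A[Q]$ and the arcs that share an event with $M_Q$.

Every forest in the decomposition of $z$ contains a spanning tree of each active set. Hence $z'$ lies in the forest polytope of the graph in which the active sets are contracted. Apply Lemma 5.1 to the support of $z'$, and then Lemma 3.2. This gives a solution with overlap at least
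$$Z=\sum_{Q\text{ active}}o(M_Q)+c^\top z'+\sum_af_az'_a .$$

Activating $Q$ reduces $c^\top z'$ by $c_Q$ on $A[Q]$. The other arcs that it removes have exactly one end in $Q$, so $c_a\le\theta_Q$. They meet one of $2|M_Q|$ events, so their total $z$-value is at most $|M_Q|/2$. Therefore
$$Z\ge c^\top z+\sum_{Q\text{ active}}\operatorname{gain}(Q)+\sum_af_az'_a .$$
At most two members of $\mathcal D$ can remove a given arc. By (1), the last sum has expectation at least $(5/6)^2f(E)/4\ge f(E)/6$. Thus $\mathbb E[Z]$ is at least the claimed value.

Finally, $Z$ is an explicit polynomial of degree two in the activation indicators. The method of conditional expectations finds a choice with $Z\ge\mathbb E[Z]$. ∎

Since $\alpha\ge6$, Lemmas 5.2 and 5.3 prove Theorem 4.1.

## 6 Hardness on Networks with Small Stations

### 6.1 Difference Equations

A *system* is a list of equations $e$ of the form $\varphi(v_e)+b_e=\varphi(w_e)$ over $\mathbb Z_q$. The variables $v_e\in V$ and $w_e\in W$ come from disjoint sets, and all variables of $W$ occur equally often. The *value* of a system is the largest fraction of its equations that one assignment $\varphi$ satisfies.

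**Theorem 6.1 ([DKKMS18, KMS23, KKMO07]).** *There is a constant $\gamma>0$ with the following property. For every $\delta>0$, there is a $q\ge1/\delta$ for which it is NP-hard to distinguish systems of value at least $\gamma$ from systems of value at most $\delta$.*

This combines two published results. By the 2-to-2 theorem, for every $\delta'>0$ there is an alphabet size for which it is NP-hard to distinguish unique games of value at least $2/5$ from those of value at most $\delta'$. The reduction of [KKMO07] to $\Gamma$-MAX-2LIN$(q)$, with correlation $1/2$, turns the former into weighted difference equations of value at least $\frac12(2/5)^2$. Its soundness analysis makes the value arbitrarily small for the latter, provided that first $q$ is chosen large and then $\delta'$ small.

Our normal form costs only constant factors:

- Equations with the same variable on both sides can be dropped. If they carry almost all the weight, or if the true ones exceed the soundness bound, the answer is already known.
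- Weights can be rounded to multiplicities, with an arbitrarily small additive error.
- Using separate copies of the variables on the two sides does not lower the value. It raises the value by a factor of at most $4$, as one sees by choosing one of the two values of each variable at random.
- Suppose there are $m$ equations, of which $m_w$ contain $w\in W$. Replace $w$ by $m_w$ copies, and give each copy $m$ equations by running cyclically through those of $w$. This changes the value by a factor of at most $2$.

### 6.2 The Construction

Let $L=\lceil2/\varepsilon\rceil$, choose $d\ge1$ with $(1-\gamma^L)^d\le\varepsilon/2$, and put $B=L^d$. The further constants are
$$\Delta=\lceil6s/\varepsilon\rceil,\qquad D=l_{\mathrm{wait}}+\tau,\qquad D'=u_{\mathrm{wait}}+t^{\mathrm{ac}}+t^{\mathrm{br}},$$
$$J_0=\Delta D'+DdL+s(u_{\mathrm{wait}}+\omega).$$
We choose $\delta$ later, always so small that $q>\Delta D'+\omega$.

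**Grids.** A *star* is an $L$-tuple of equations with the same variable of $W$, with repetitions allowed. A *grid* is a $d$-tuple of stars $(e_{i,1},\dots,e_{i,L})$, $i\in[d]$. It has one *slot* $\sigma$ for every position $p\in[L]^d$. The *type* and *offset* of this slot are
$$\operatorname{type}(\sigma)=(v_{e_{1,p_1}},\dots,v_{e_{d,p_d}})\in V^d,\qquad b(\sigma)=\sum_{i=1}^d b_{e_{i,p_i}}\in\mathbb Z_q .$$

**Lines.** We create $s$ *layers*, each containing $N$ copies of every grid. These copies are called *groups*. A layer has $n=Nn_0$ slots, where $n_0$ is polynomial in the size of the system.

For each type, create as many lines of that type as a layer has slots of that type. Every line has one stop in each layer. Independently for each layer, assign the stops to the slots by a uniformly random type-preserving bijection.

For part (a) of Theorem 4.3, the stations are the groups. For part (b), they are the layers.

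**Times.** Let $P$ be coprime to $q$, and set $T=qP$. Every group $h$ receives a *tag* $\beta_h\in\mathbb Z_P$. For part (a), take $N=P=1$. The choices for part (b) are made in Section 7.

For a slot $\sigma$ at position $p$ of group $h$, let $\hat b(\sigma)\in\mathbb Z_T$ be congruent to $b(\sigma)$ modulo $q$ and to $\beta_h$ modulo $P$. Its *nominal time* is
$$\nu(\sigma)=\hat b(\sigma)+D(p_1+\dots+p_d).$$
If a line occupies $\sigma$ and $\sigma'$ in consecutive layers, its driving activity has the bounds
$$l_a=(\nu(\sigma')-\nu(\sigma)-l_{\mathrm{wait}})\bmod T,\qquad u_a=l_a+\omega.$$

In any feasible timetable, each line $\ell$ thus has a shift $\lambda(\ell)\in\mathbb Z_T$ such that it arrives at each of its slots $\sigma$ at time $\lambda(\ell)+\nu(\sigma)$, plus a delay between $0$ and $s(u_{\mathrm{wait}}+\omega)$. Conversely, any shifts are feasible with zero delays and waiting times $l_{\mathrm{wait}}$.

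### 6.3 Systems of Large Value

A grid offers $d$ directions along which its trains can be chained. One good direction is enough.

**Lemma 6.2.** *If the system has value at least $\gamma$, then $\mathrm{opt}\ge(1-\varepsilon)sn\tau$.*

*Proof.* Let $\varphi$ attain the value. Shift each line of type $(v_1,\dots,v_d)$ by the residue that is $\sum_i\varphi(v_i)$ modulo $q$ and $0$ modulo $P$. Use zero delays and waiting times $l_{\mathrm{wait}}$.

Suppose $\varphi$ satisfies all equations of the $i$th star of a group. Then $\varphi(v_e)+b_e$ is constant on that star. Increasing $p_i$ by one therefore increases the arrival time by exactly $D$. The arc from the departure at one slot to the arrival at the next has tension $\tau$, and hence full overlap. These arcs form a matching of size $(1-1/L)B$.

By Jensen's inequality, a uniformly random star is completely satisfied with probability at least $\gamma^L$. All but a fraction $(1-\gamma^L)^d$ of the groups therefore have such a star. The total overlap is at least $(1-\varepsilon/2)^2sn\tau$. ∎

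### 6.4 Systems of Small Value

**Definition 6.3 (Clustering).** A *clustering* is a family of disjoint nonempty sets of stops, called *clusters*, each contained in one layer. We identify it with the bipartite graph $\Lambda$ on lines and clusters in which every clustered stop is an edge from its line to its cluster.

The clustering is *pure* if every cluster lies in one group. It is *$J$-synchronous* if its vertices have labels $\lambda\in\mathbb Z_q$ such that, for every stop with line $\ell$, slot $\sigma$, and cluster $C$,
$$\lambda(C)-\lambda(\ell)-b(\sigma)\in[-J,J]\pmod q.\tag{5}$$

Paths and cycles may traverse edges in either direction. We write $\mu(\Lambda)$ for the cyclomatic number, that is, the number of edges minus the number of vertices plus the number of components.

**Lemma 6.4.** *For every solution, there is a clustering $\Lambda$ whose clusters each consist of at most $\Delta$ stops at one station and which satisfies*
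$$o(M)\le\tau\bigl(n+\mu(\Lambda)+\varepsilon n/3\bigr).$$
*Moreover, (5) holds with $J=J_0$, even modulo $T$ with $\hat b$ in place of $b$.*

*Proof.* Discard the arcs without overlap. The others link the stops of each station into directed paths and cycles. Along each arc, the arrival time advances modulo $T$ by a waiting time plus a tension, which is an amount between $1$ and $D'$. Every cycle therefore has at least $T/D'\ge\Delta$ arcs.

Open every cycle, and cut the paths into parts of at most $\Delta$ stops. This deletes at most $2sn/\Delta\le\varepsilon n/3$ arcs. Take the parts, including single stops, as clusters. The number of remaining arcs is $sn$ minus the number of clusters, which is at most $n+\mu(\Lambda)$.

Label each line by its shift and each cluster by the arrival time of its first stop. The three terms of $J_0$ bound the errors caused by the position in the cluster, the position in the grid, and the delay. ∎

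It remains to bound $\mu(\Lambda)$. We first consider two fixed positions of a grid.

**Lemma 6.5.** *Let the system have value at most $\delta$, let $p\ne p'$ be positions, and let $\Phi,\Phi'\colon V^d\to\mathbb Z_q$. In at most a $\delta$-fraction of the grids, the slots $\sigma,\sigma'$ at these positions satisfy*
$$\Phi(\operatorname{type}(\sigma))+b(\sigma)=\Phi'(\operatorname{type}(\sigma'))+b(\sigma').$$

*Proof.* Choose $i$ with $p_i\ne p'_i$, and fix all stars except the $i$th. Write $e=e_{i,p_i}$ and $e'=e_{i,p'_i}$. The condition now has the form $\varphi(v_e)+b_e=\varphi'(e')$ for fixed functions $\varphi,\varphi'$.

In a random star, $e$ and $e'$ are independent uniformly random equations of a uniformly random $w\in W$. For each $w$, choose one of its equations $e'$ at random and set $\varphi(w)=\varphi'(e')$. The expected fraction of equations satisfied by this assignment equals the probability of the condition. It is at most $\delta$. ∎

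A union bound over all $q^n$ labelings of the lines would be too weak. The next proof avoids it by reading the labels off a forest.

**Lemma 6.6.** *For every integer $J\ge0$ and every $\eta>0$, there is a $\delta>0$, depending only on $s,B,J,\eta$, with the following property. If the system has value at most $\delta$, then with probability at least $0.9$, every pure $J$-synchronous clustering has $\mu(\Lambda)\le\eta n$.*

*Proof.* *Step 1: A witness.* Suppose such a clustering has $\mu(\Lambda)>\eta n$. Go through its clusters, and keep a cluster if it closes no cycle with those already kept. Deleting a cluster lowers $\mu$ by less than $B$, so at least $m=\lceil\eta n/B\rceil$ clusters are rejected.

Each rejected cluster has two stops whose lines lie in the same tree of the kept forest. Choose such a pair from each of $m$ rejected clusters, and let $X$ be the set of these $2m$ stops.

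Root every tree at a line, and subtract the label of the root from all labels in that tree. Call the result $\lambda'$. Each chosen pair is a *hit*: its lines $\ell,\ell'$ occupy different slots $\sigma,\sigma'$ of one group, and
$$\lambda'(\ell)+b(\sigma)-\lambda'(\ell')-b(\sigma')\in[-2J,2J]\pmod q.\tag{6}$$

Relation (6) also holds between each non-root line $\ell$ and the next line $\ell'$ on its path to the root. For each such $\ell$, record the layer of the connecting cluster, the position of $\sigma'$, and the integer in $[-2J,2J]$. Call this record a *code*. There are at most $(1+sB(4J+1))^n$ codes. The code and the slots of the stops outside $X$ determine $\lambda'$ on all lines.

*Step 2: Independent slots.* Let every stop instead choose a slot of its type in its layer independently and uniformly. Since $j!/j^j\ge3^{-j}$, the outcome is bijective with probability at least $3^{-sn}$. Conditioned on this event, it has the original distribution. We may therefore use the independent model at the cost of a factor $3^{sn}$. If a code cannot be decoded uniquely in this model, we set $\lambda'=0$.

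*Step 3: Counting.* Fix $X$, a code, and the slots of all stops outside $X$. This fixes $\lambda'$. Let $S$ be the sum of the hit probabilities over all pairs of stops in $X$.

For every type, let $\Phi$ and $\Phi'$ take the labels of two independent uniformly random lines of that type. A type has as many lines as it has slots in a layer. Hence $S$ is at most the expected number of ordered pairs of distinct slots in a common group that satisfy (6) with labels taken from $\Phi$ and $\Phi'$.

There are $sn/B$ groups, fewer than $B^2$ pairs of positions, and $4J+1$ possible differences, each of which can be absorbed into $\Phi'$. Lemma 6.5 gives
$$S\le sB(4J+1)\delta n.$$

Disjoint pairs are hits independently. The probability that $X$ can be split into $m$ hits is thus at most $S^m/m!\le(3S/m)^m$. There are at most $2^{sn}$ sets $X$. For small $\delta$, a witness therefore exists with probability at most
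$$\left[6^s\,\bigl(1+sB(4J+1)\bigr)\left(\frac{3sB^2(4J+1)\delta}{\eta}\right)^{\eta/B}\right]^n .$$
Choose $\delta$ so that the bracket is at most $0.1$. ∎

*Proof of Theorem 4.3(a).* Choose $\delta$ by Lemma 6.6 for $J=J_0$ and $\eta=\varepsilon/3$. The period is $q$, and every station has $B$ lines. Lemma 6.2 handles systems of value at least $\gamma$. The clusterings of Lemma 6.4 are pure, because the stations are the groups. For systems of value at most $\delta$, we thus have $\mathrm{opt}\le(1+\varepsilon)n\tau$ with probability at least $0.9$. ∎

## 7 Hardness on a Corridor

On a corridor, trains from different groups can be matched, so clusterings need not be pure. We show that their stops can be rearranged into a pure clustering with almost the same cyclomatic number.

### 7.1 Tags and Potentials

Number the groups of all layers as $h=1,\dots,H$. Set
$$K=2(B+snJ_0)+1,\qquad \beta_h=K^h,\qquad P=qK^{H+1}+1.$$
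If $N$ is polynomial, these numbers have polynomial encoding length.

Call a clustering *balanced* if, for every group $h$, there is an integer function $\psi_h$ on its vertices with the following property. For every stop with line $\ell$ and cluster $C$, the difference $\psi_h(C)-\psi_h(\ell)$ is $1$ if the stop lies in $h$, and $0$ otherwise.

**Lemma 7.1.** *The clusterings of Lemma 6.4 are balanced.*

*Proof.* Consider a cycle, and let $m_h$ be its number of forward edges in group $h$ minus its number of backward edges in $h$. Summing the congruences of Lemma 6.4 around the cycle gives
$$j+\sum_h m_hK^h\equiv0\pmod P,\qquad |j|\le snJ_0,\quad |m_h|\le B.$$
All coefficients have absolute value below $K/2$. The left side therefore has absolute value below $P$, so it is zero, and then every coefficient is zero. Thus the indicator of the edges of $h$ has signed sum zero on every cycle. It is consequently the difference of an integer potential $\psi_h$. ∎

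### 7.2 Two Properties of the Random Network

Let $\Gamma$ be the bipartite graph on lines and groups in which every stop is an edge from its line to its group.

**Lemma 7.2.** *For all constants $g,R,\xi>0$, one can choose $N$ polynomial in $n_0$ such that the following statements hold with probability at least $0.9$.*

*(i) At most $\xi n$ edges of $\Gamma$ lie on cycles of length less than $g$.*

*(ii) Let $\Lambda$ be any clustering with $m$ edges and clusters of size at most $\Delta$. Partition its edges into pieces, such that any two edges of a piece lie in the same group and have distance at most $3R$ in $\Lambda$. If $y$ is the number of non-isolated lines plus the number of pieces, then $m-y\le\mu(\Lambda)+\xi n$.*

*Proof.* Every type that occurs has at least $N$ slots per layer. Moreover, $j(j-1)\cdots(j-i+1)\ge(j/3)^i$ for $i\le j$. Hence $m$ given distinct stops fall into prescribed groups with probability at most
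$$(3B/N)^m=(3sBn_0)^m(sn)^{-m}.\tag{7}$$

There are at most $(sn)^m$ vertex sequences for a cycle of length $m$. The expected number of edges on cycles shorter than $g$ is therefore at most $g^2(3sBn_0)^g$. By Markov's inequality, (i) fails with probability at most $0.05$ if $N$ is a sufficiently large power of $n_0$.

For (ii), delete the isolated lines, and call the isomorphism type of $\Lambda$ with its partition a *pattern*. A pattern has at most $2sn$ vertices and maximum degree at most $\Delta$. It can be specified by:

- an unlabeled spanning forest with its bipartition;
- the number of non-forest edges at each line;
- the other endpoints of these $\mu$ edges;
- for each edge, a representative of its piece, chosen among the boundedly many edges within distance $3R$.

The third item has at most $(2sn)^\mu$ choices, and each of the others has $2^{O(n)}$. So there are at most $C_0^n(sn)^\mu$ patterns with cyclomatic number $\mu$, where $C_0$ depends only on $s,\Delta,R$.

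To realize a pattern, we must map its lines to lines and its pieces to groups. There are at most $(sn)^y$ such maps, and (7) bounds the success probability of each. A pattern violating (ii) has $\mu+y-m<-\xi n$. The probability that one of them occurs is thus at most
$$(sn+1)\,C_0^n\,(3sBn_0)^{sn}\,(sn)^{-\xi n}.$$
Since $n\ge N$, this is at most $0.05$ if $N$ is a sufficiently large power of $n_0$. ∎

### 7.3 From Balanced to Pure Clusterings

Given $\eta>0$, put
$$\kappa=\lceil4s/\eta\rceil,\qquad R=\lceil8Bs/\eta\rceil,\qquad \xi=\frac{\eta}{4(2\Delta+1)},$$
and choose an integer $g>\max\{3R,\ \kappa,\ 16\Delta^2s/\eta\}$.

**Lemma 7.3.** *Suppose that (i) and (ii) of Lemma 7.2 hold. For every balanced $J$-synchronous clustering $\Lambda$ with clusters of size at most $\Delta$, there is a pure $\kappa J$-synchronous clustering $\Lambda^*$ with $\mu(\Lambda^*)\ge\mu(\Lambda)-\eta n$.*

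*Proof.* *Step 1: Potentials with small supports.* Delete the at most $\xi n$ edges that lie on cycles of $\Gamma$ shorter than $g$.

Next, partition the vertices of $\Lambda$, starting with a single part. Whenever a part can be split into two sets of at least $R$ vertices with at most $B$ edges between them, split it and delete these edges. Since $\Lambda$ has at most $2sn$ vertices, this deletes at most $2Bsn/R$ edges.

Consider a final part and a group $h$. Only the at most $B$ edges of $h$ join different level sets of $\psi_h$. If some level set in the part has at least $R$ vertices, then the rest of the part has fewer than $R$. If no level set is that large, the part has fewer than $3R$ vertices, since otherwise a union of level sets would split it.

We can therefore subtract a constant from $\psi_h$ on each part so that it is nonzero on fewer than $3R$ vertices of that part. Do this for every $h$.

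Finally, repeatedly delete vertices of degree at most one, which preserves $\mu$. We continue to call the graph $\Lambda$. All degrees below refer to this graph.

*Step 2: Paths in $\Lambda$ are flows in $\Gamma$.* For each vertex $v$ of $\Lambda$, define a vector $\psi(v)$ indexed by the vertices of $\Gamma$. Its coordinate at a group $h$ is $\psi_h(v)$. Its coordinate at a line $\ell$ is $1$ if $v=\ell$, and $0$ otherwise. For a stop with line $\ell$, group $h$, and cluster $C$, we then have
$$\psi(C)-\psi(\ell)=\mathbf 1_h-\mathbf 1_\ell.\tag{8}$$

Consider a path from $u$ to $v$ in $\Lambda$, or a cycle if $u=v$. Give its forward edges the value $1$ and its backward edges the value $-1$. By (8), this is a flow in $\Gamma$ with excess vector $\psi(v)-\psi(u)$. If it has fewer than $g$ edges, they form a forest in $\Gamma$, and every leaf of this forest has excess $\pm1$.

It follows that $\Lambda$ has girth at least $g$. Every component thus has at least $g$ vertices, and there are at most $2sn/g$ components. It also follows that distinct vertices with $\psi(v)=0$ have distance at least $g$. The balls of radius $\lceil g/2\rceil-1$ around them are disjoint and have at least $g/2$ vertices each. So there are at most $4sn/g$ such vertices.

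*Step 3: Most branch vertices have exactly one nonzero coordinate.* Let $\|\psi(v)\|_0$ be the number of nonzero coordinates. Call a vertex of degree at least three a *branch vertex*, and call it *bad* if $\|\psi(v)\|_0\ne1$.

For each group $h$, consider the components $S$ of the subgraph induced by the vertices with $\psi_h\neq0$. Each has fewer than $3R$ vertices and is therefore a tree. The edges of $h$ with an endpoint in $S$ form a piece. Every edge of $h$ meets exactly one such component, so we obtain a partition as in Lemma 7.2(ii).

The potential $\psi_h$ changes along every edge with exactly one end in $S$, so all these edges belong to the piece. As $S$ is a tree,
$$|\text{piece}|-2\ge\sum_{v\in S}(\deg v-2).$$
Sum this over all pieces, and add $\deg\ell-2$ on both sides for every line $\ell$. With $m$ and $y$ as in Lemma 7.2(ii), we obtain
$$2(m-y)\ge\sum_v(\deg v-2)\,\|\psi(v)\|_0 .$$
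On the other hand, $2\mu(\Lambda)$ equals $\sum_v(\deg v-2)$ plus twice the number of components. Property (ii) now gives
$$\sum_v(\deg v-2)\bigl(\|\psi(v)\|_0-1\bigr)\le2\xi n+4sn/g .$$
Negative terms come only from the at most $4sn/g$ vertices with $\psi(v)=0$, and each is at least $-(\Delta-2)$. Every other bad vertex contributes at least $1$. Hence there are at most $2\xi n+4\Delta sn/g$ bad vertices.

*Step 4: Rearranging the stops.* The edges of $\Lambda$ decompose into *threads*, which are maximal paths or cycles whose inner vertices have degree two. Delete every thread with more than $\kappa$ edges. This includes all closed threads, since $g>\kappa$. Also delete every thread that ends in a bad vertex.

Deleting a thread lowers $\mu$ by at most one. Together with Step 1, the total loss is at most
$$\xi n+\frac{2Bsn}{R}+\frac{sn}{\kappa}+\Delta\Bigl(2\xi n+\frac{4\Delta sn}{g}\Bigr)\le\eta n .$$

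Consider a remaining thread from $u$ to $v$. By (8), the coordinate sum $\zeta$ of $\psi$ is constant on each component. Thus $\psi(u)=\zeta\mathbf 1_{u^*}$ and $\psi(v)=\zeta\mathbf 1_{v^*}$ for some vertices $u^*,v^*$ of $\Gamma$.

By Step 2, the edges of the thread form a forest in $\Gamma$ whose leaves all lie in $\{u^*,v^*\}$. They therefore form a path from $u^*$ to $v^*$, and $\zeta=\pm1$. The flow of the thread is $\zeta$ times the unit flow along this path.

Replace each thread by its own copy of this path, attached at $u$ and $v$. The resulting graph $\Lambda^*$ has the same cyclomatic number. Each of its vertices is a copy of a line or of a group, and each stop is used at most once.

No line has two copies. A line of degree two has both stops on one thread, so it occurs only on one path, as an inner vertex. If a line $\ell$ is a branch vertex and not bad, then $\psi(\ell)=\mathbf 1_\ell$ and $\ell^*=\ell$. All its stops lie on threads that end in $\ell$, and the corresponding paths contain $\ell$ only at that end. Taking the copies of groups as clusters thus makes $\Lambda^*$ a pure clustering.

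It remains to define labels. By (5), the signed sum of the offsets along a thread differs from $\lambda(v)-\lambda(u)$ by at most $\kappa J$ modulo $q$. Along the new path, that sum is multiplied by $\zeta$. Give every thread end $u$ the label $\zeta\lambda(u)$. Label the inner vertices of each path so that (5) holds without error on all edges but the last. On the last edge, the error is at most $\kappa J$. ∎

*Proof of Theorem 4.3(b).* Let $\eta=\varepsilon/3$. Choose $\delta$ by Lemma 6.6 for $J=\kappa J_0$, and choose $N$ by Lemma 7.2. The construction takes polynomial time, and Lemma 6.2 handles systems of value at least $\gamma$.

If the value is at most $\delta$, the conclusions of Lemmas 6.6 and 7.2 both hold with probability at least $0.8$. Take the clustering $\Lambda$ that Lemma 6.4 gives for an optimal solution. It is balanced by Lemma 7.1, so Lemmas 7.3 and 6.6 yield $\mu(\Lambda)\le2\eta n$. Hence $\mathrm{opt}\le(1+\varepsilon)n\tau$. ∎

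## 8 Conclusion and Outlook

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the approximation threshold of PESP-Energy equals the maximum number $s$ of stops per line. This holds for all $s\ge6$, and for all $s\ge2$ on uniform instances. For arbitrary instances with $2\le s\le5$, we have only placed it between $s$ and $6$.

The hard instances allow any fixed dwell and running time supplements, but their period is much larger than these supplements. It would be useful to know how the threshold falls when the supplements are a noticeable fraction of the period. It also remains open whether the reductions can be derandomized, and which guarantees survive when headway constraints are added.
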